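# Sharp limits of splitting parameter prediction for the GADI-HS method on block stencils with Laplacian Hermitian part

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Su, and Zhang proposed to learn the splitting parameter of their general alternating-direction implicit (GADI) method on small systems and then solve large systems in one shot. We determine how well this can be done in the worst case for the Hermitian and skew-Hermitian splitting (GADI-HS). The systems are nearest-neighbor block stencils on an $n^d$ grid. Their Hermitian part is the discrete Laplacian, and their skew-Hermitian part $S$ has norm at least one. The loss of a parameter is the number of steps it needs to halve every error, in the norm weighted by $\alpha I+S$, divided by the optimal number $K^*$.

We prove that the untrained choice $(\alpha,\omega)=(n^{-8/13},1)$ has loss $O(n^{8/13})$, whereas the classical parameter can have loss of order $n$. For $d\ge2$, training cannot improve this bound. Every algorithm that returns a formula $\hat\alpha_n$ for which $n^{8/13}\hat\alpha_n$ has a limit in $[0,\infty]$, as the usual regression formulas do, has loss $\Omega(n^{8/13})$ on some family whose stencil is rational in $n$. For one fixed three-dimensional family, no predictor running in time polynomial in $\log n$ has loss $o(n^{8/13})$ unless $\mathrm P=\mathrm{PSPACE}$. These hard families have large blocks and polynomially growing $\|S\|$. Conversely, tuning the same stencil on a grid of side at least $C\|S\|(K^*)^2$ gives bounded loss.

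## 1. Introduction

Difference schemes for non-self-adjoint partial differential equations lead to linear systems
$$Ax=b,\qquad A=H+S, \tag{1.1}$$
where $H$ is Hermitian positive definite and $S$ is skew-Hermitian. Splitting iterations solve alternately with $\alpha I+H$ and $\alpha I+S$, and their speed depends strongly on $\alpha$. This paper asks how close to the best speed one can come if $\alpha$ must be fixed before the large system is touched.

### 1.1. Background

Alternating-direction iterations go back to Peaceman and Rachford [17] and Douglas and Rachford [5]. Bai, Golub, and Ng [2] applied them to (1.1) and obtained the HSS method. They recommended $\alpha=\sqrt{\lambda_{\min}(H)\lambda_{\max}(H)}$, which minimizes an upper bound that ignores $S$. Exact optima are known for special block matrices [1], and other choices minimize surrogate quantities [12].

Jiang, Su, and Zhang [13] placed these methods in the GADI framework, which has a second parameter $\omega$. They find good values of $\alpha$ by search on small grids, fit the map $n\mapsto\alpha$ by Gaussian process regression (GPR), and evaluate the fit on large grids. The evidence for this procedure is experimental. Khodak, Chow, Balcan, and Talwalkar [14] proved guarantees for learning solver parameters, but these are regret bounds over a sequence of solved instances and do not concern extrapolation in size.

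### 1.2. Challenges

The first difficulty is that a guarantee must compare the chosen parameter with the true optimum. When $H$ and $S$ do not commute, neither the spectral radius nor the norm of one step determines the iteration count. We need a way to compare actual counts at two different values of $\alpha$.

The second difficulty is that a limitation of learning should not depend on the kernel, the training set, or the features. It should hold even for a learner that knows the stencil and may train for as long as it likes.

The third difficulty is to make the two bounds meet. The extremal systems found here are fast at one parameter because a smooth mode resonates with an oscillatory one.

### 1.3. Contribution

We consider nearest-neighbor block stencils whose Hermitian part is the discrete Laplacian, with exact inner solves. The iteration count $K(\alpha,\omega)$ and its minimum $K^*$ are defined in section 2.1.

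- **A guarantee without training.** If $\|S\|\ge n^{-4/13}$, then $K(n^{-8/13},1)\le Cn^{8/13}K^*$, where $C$ depends only on $d$ (Theorem 3.1). The parameter of [2] can lose a factor of order $n$.
- **Matching limits for prediction.** For $d\ge2$, every training algorithm that returns a regular formula (Definition 4.4) loses a factor $cn^{8/13}$ for all large $n$ on some family (Theorem 4.5). For one family in $d=3$, a loss $o(n^{8/13})$ cannot be achieved in time polynomial in $\log n$ unless $\mathrm P=\mathrm{PSPACE}$ (Theorem 4.6). In these families the stencil is rational in $n$ and $\|S\|$ grows polynomially.
- **A condition under which training succeeds.** If $\|S\|\ge1$ and $C\|S\|(K^*)^2\le m\le n$, then an optimal $\alpha$ for the same stencil on the $m^d$ grid, used with $\omega=1$, is optimal up to a constant on the $n^d$ grid (Theorem 3.3).

The main new tools are a comparison between different parameters (Theorem 2.5) and a resonant system for which the comparison is sharp (Lemma 4.1).

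The lower bounds also use several older ideas. Gamarnik [6] encoded counter machines in walks on an orthant. Gottesman and Irani [9] proved hardness results in which the system size is the only input. Bausch et al. [3] built quantum spin systems whose behavior changes only at very large sizes. Diagonalization against learners goes back to Gold [8].

### 1.4. Organization and notations

Section 2 analyzes the iteration count. Section 3 proves the two guarantees, section 4 proves the lower bounds, and section 5 concludes. Three technical proofs are in Appendix A.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\sigma_{\min}$ is the smallest singular value. The constants in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ depend only on $d$. We write $\alpha+X$ for $\alpha I+X$.

If $X+X^*\ge0$ and $\alpha>0$, then $\|(\alpha+X)^{-1}\|\le1/\alpha$, and
$$C_\alpha(X)=(\alpha-X)(\alpha+X)^{-1}$$
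is a contraction. It is unitary when $X$ is skew-Hermitian. For two such matrices,
$$C_\alpha(X)-C_\alpha(X')=2\alpha(\alpha+X)^{-1}(X'-X)(\alpha+X')^{-1}. \tag{1.2}$$

## 2. Algorithm framework

In this section we define the systems, express the iteration count through one function of $\alpha$, and compare the values of this function at two parameters.

### 2.1. GADI-HS scheme for block stencils

Let $n\ge2$ and $\Lambda_n=\{0,\dots,n-1\}^d$. Let $Z_l$ be the shift on $\mathbb C^{\Lambda_n}$ in direction $l$, truncated at the boundary. The discrete Dirichlet Laplacian
$$\Delta_n=\sum_{l=1}^d(2I-Z_l-Z_l^T)$$
has its spectrum in $[n^{-2},4d]$.

**Definition 2.1.** A *stencil matrix* of block size $r$ is a matrix
$$X=X_0\otimes I+\sum_{l=1}^d\big(X_l\otimes Z_l+X_{-l}\otimes Z_l^T\big),\qquad X_0,X_{\pm l}\in\mathbb C^{r\times r}.$$
The matrix $A=H+S$ is *admissible* if $H=I_r\otimes\Delta_n$ and $S$ is a skew-Hermitian stencil matrix.

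A *family* is a sequence of stencil matrices, one for each $n\ge2$, with fixed $r$ and with block entries that are rational functions of $n$ over $\mathbb Q(i)$. A family therefore has a finite description.

The norm of a stencil matrix lies between $\max_l\|X_l\|$ and $(2d+1)\max_l\|X_l\|$.

For $\alpha>0$ and $\omega\in[0,2)$, the GADI-HS scheme of [13] is
$$\begin{aligned}(\alpha+H)x^{(k+1/2)}&=(\alpha-S)x^{(k)}+b,\\ (\alpha+S)x^{(k+1)}&=\big(S-(1-\omega)\alpha\big)x^{(k)}+(2-\omega)\alpha x^{(k+1/2)}.\end{aligned}$$
One step multiplies the weighted error $(\alpha+S)(x^{(k)}-A^{-1}b)$ by the strict contraction
$$T=(1-t)I+tU_\alpha,\qquad t=1-\omega/2,\qquad U_\alpha=C_\alpha(H)C_\alpha(S).$$
This is the weight used in the analysis of [2]. We define
$$K(\alpha,\omega)=\min\{k\ge1:\|T^k\|\le\tfrac12\},\qquad K^*=\min_{\alpha,\omega}K(\alpha,\omega),$$
and call $K(\alpha,\omega)/K^*$ the *loss*.

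At high accuracy the weight matters only through a logarithm. Let $\chi\le1+\|S\|/\alpha$ be the condition number of $\alpha+S$. The number of steps needed to reduce every Euclidean error by a factor $\delta\le1/(2\chi)$ lies between $K$ and $K\lceil\log_2(\chi/\delta)\rceil$.

### 2.2. A formula for the iteration count

Define
$$\Gamma(\alpha)=\min_{|z|=1}\Big(\sigma_{\min}(U_\alpha-z)+|1-z|^2\Big).$$
For $\lambda>0$ we have $1-|C_\alpha(\lambda)|\ge\min\{\alpha/\lambda,\lambda/\alpha\}$. Hence
$$\min\Big\{\frac{\alpha}{4d},\frac1{\alpha n^2}\Big\}\le1-\|C_\alpha(H)\|\le\Gamma(\alpha)\le2. \tag{2.1}$$

The last step of the next proof is a discrete form of Wei's resolvent estimate for contraction semigroups [19].

**Lemma 2.2.** *For all $\alpha>0$ and $\omega\in[0,2)$,*
$$K(\alpha,\omega)\ge\frac1{2\Gamma(\alpha)},\qquad K(\alpha,1)\lesssim\frac1{\Gamma(\alpha)}.$$
*In particular, $1/K^*\asymp\sup_\alpha\Gamma(\alpha)$.*

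*Proof.* Let $z$ and a unit vector $y$ attain $\Gamma=\Gamma(\alpha)$, and put $\mu=1-t+tz$. Then
$$1-|\mu|\le1-|\mu|^2=t(1-t)|1-z|^2.$$
Therefore
$$\|T^ky\|\ge|\mu|^k-k\|(T-\mu)y\|\ge1-k\Gamma,$$
which gives the first inequality.

Now let $T=(I+U_\alpha)/2$. Take any $\mu$ with $|\mu|=1$ and any unit vector $y$, and set $\eta=\|(T-\mu)y\|\le2$. The parallelogram law gives
$$\|y-U_\alpha y\|^2\le4-4\|Ty\|^2\le8\eta.$$
Also $\|(U_\alpha-(2\mu-1))y\|=2\eta$, so $1\le|2\mu-1|\le1+2\eta$. For $z=(2\mu-1)/|2\mu-1|$ we obtain
$$\|(U_\alpha-z)y\|\le4\eta,\qquad|1-z|\le\sqrt{8\eta}+4\eta.$$
Thus $\Gamma\lesssim\eta$. In other words, $\sigma_{\min}(\mu-T)\gtrsim\Gamma$ on the unit circle.

For $k\ge2$ put $y_j=\sin(\pi j/k)T^jy$ when $0\le j\le k$, and $y_j=0$ otherwise. Parseval's identity yields
$$\Gamma^2\,\frac k2\,\|T^ky\|^2\le\Gamma^2\sum_j\|y_j\|^2\lesssim\sum_j\|y_{j+1}-Ty_j\|^2\le\frac{\pi^2}k.$$
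Hence $\|T^k\|\lesssim1/(k\Gamma)$, and the second inequality follows. ∎

Small parameters are always slow on oscillatory waves.

**Lemma 2.3.** *If $A$ is admissible and $S\ne0$, then*
$$\Gamma(\alpha)\lesssim\alpha+\frac{\alpha^2}{\|S\|^2}+\frac1n.$$

*Proof.* See Appendix A.1. ∎

### 2.3. Comparison of two splitting parameters

We describe approximate eigenvectors of $U_\alpha$ by two residuals, only one of which depends on $\alpha$. For vectors $e,f$ and a real number $s$, put
$$u=\tfrac12(e+f),\qquad p=\tfrac12(Se-Hf),$$
$$R_1=Hf+Se+2isu,\qquad R_2=e-f+\frac{2is}{\alpha^2}\,p.$$
Since $\operatorname{Re}\langle Se,e\rangle=0$, we have the energy identity
$$\operatorname{Re}\langle R_1,u\rangle+\operatorname{Re}\langle R_2,p\rangle=\langle Hf,f\rangle. \tag{2.2}$$

Let
$$\zeta=\frac{is}\alpha,\qquad\mu=\frac{1+\zeta}{1-\zeta},\qquad y_S=(\alpha+S)e,\qquad y_H=(\alpha+H)f.$$
Then $|\mu|=1$ and $|1-\mu^2|\le4|s|/\alpha$. Expanding both sides shows that
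$$\begin{aligned}R_1+\alpha R_2&=(1-\zeta)\big(\mu y_S-C_\alpha(H)y_H\big),\\ R_1-\alpha R_2&=(1-\zeta)\big(\mu y_H-C_\alpha(S)y_S\big).\end{aligned} \tag{2.3}$$

The key observation is that $R_2$ enters the convergence rate only through its square.

**Lemma 2.4.** *Let $A$ be admissible, $\alpha>0$, and $0<\gamma\le1/64$. Suppose that $e,f,s$ satisfy*
$$\|u\|=1,\qquad\|R_1\|\le\gamma,\qquad\|R_2\|^2\le\gamma,\qquad s^2\le\gamma.$$
*Then $\Gamma(\alpha)\lesssim\gamma/\alpha+s^2/\alpha^2$.*

*Proof.* Put $L=64(d+1)$. We may assume $L\gamma\le\alpha$, because $\Gamma\le2$.

We seek a pair $(\tilde e,\tilde f)$ whose associated quantities, for the same $s$, satisfy
$$\tilde R_1+L\gamma\tilde u=R_1,\qquad\tilde R_2=R_2.$$
This is a square linear system. By (2.2), a solution of the homogeneous system has $\tilde f=0$ and $\tilde u=0$, so the system is uniquely solvable.

With $D=\langle H\tilde f,\tilde f\rangle$, identity (2.2) gives
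$$D+L\gamma\|\tilde u\|^2\le\gamma\|\tilde u\|+\sqrt\gamma\,\|\tilde p\|.$$
We have $\tilde p=\tfrac12\big(R_1-(L\gamma+2is)\tilde u\big)-H\tilde f$ and $\|H\tilde f\|^2\le4dD$. Thus
$$\|\tilde p\|\le\frac\gamma2+\Big(\frac{L\gamma}2+\sqrt\gamma\Big)\|\tilde u\|+2\sqrt{dD}.$$
Insert this bound, use $2\sqrt{\gamma dD}\le D+d\gamma$, and divide by $L\gamma$:
$$\|\tilde u\|^2\le\frac{d+1}L+\Big(\frac2L+\frac{\sqrt\gamma}2\Big)\|\tilde u\|\le\frac1{64}+\frac18\|\tilde u\|.$$
It follows that $\|\tilde u\|\le1/4$.

The pair $(e-\tilde e,f-\tilde f)$ has first residual $L\gamma\tilde u$ and second residual zero. Its mean has norm at least $3/4$. Apply (2.3) to this pair. The second equation gives $\|y_H\|\le\|y_S\|+L\gamma/4$, so
$$\tfrac32\alpha\le\|y_S\|+\|y_H\|\le2\|y_S\|+\tfrac14\alpha.$$
Hence $\|y_S\|\ge\alpha/2$. The two equations together give $\|(U_\alpha-\mu^2)y_S\|\le L\gamma/2$. Therefore
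$$\Gamma(\alpha)\le\frac{L\gamma}\alpha+\frac{16s^2}{\alpha^2}.\qquad∎$$

We can now carry a slow mode from one parameter to another.

**Theorem 2.5.** *There is $c_0>0$, depending only on $d$, with the following property. Let $A$ be admissible, $\alpha\le1$, and $\varepsilon=\Gamma(\alpha)\le c_0\alpha$. Then*
$$\Gamma(\beta)\lesssim\frac\varepsilon\alpha\qquad\text{for }\beta\ge\alpha, \tag{2.4}$$
$$\Gamma(\beta)\lesssim\frac{\alpha\varepsilon}\beta+\frac{\alpha^2\varepsilon}{\beta^2}+\frac{\alpha^3\varepsilon^2}{\beta^5}\qquad\text{for }0<\beta\le\alpha. \tag{2.5}$$

*Proof.* We take $c_0\le1$. Choose $z=e^{i\varphi}$ with $|\varphi|\le\pi$ and a vector $y_S$ such that
$$\|y_S\|=\alpha,\qquad\|(U_\alpha-z)y_S\|\le\alpha\varepsilon,\qquad|1-z|^2\le\varepsilon.$$
Put $s=\alpha\tan(\varphi/4)$. Then $\mu^2=z$ and $|s|\le\alpha\sqrt\varepsilon$. Define
$$y_H=\mu^{-1}C_\alpha(S)y_S,\qquad e=(\alpha+S)^{-1}y_S,\qquad f=(\alpha+H)^{-1}y_H.$$
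We have $\|e\|,\|f\|\le1$. By (2.3), $R_1=\alpha R_2$ and $\|R_1\|\le\alpha\varepsilon$.

Next we bound $p$. We have
$$4\alpha\langle Hf,f\rangle=\|y_H\|^2-\|C_\alpha(H)y_H\|^2=\alpha^2-\|U_\alpha y_S\|^2\le2\alpha^2\varepsilon,$$
so $\|Hf\|\lesssim\sqrt{\alpha\varepsilon}$. Since $Se=R_1-2isu-Hf$, also
$$\|Se\|+\|p\|\lesssim\sqrt{\alpha\varepsilon}\le\sqrt{c_0}\,\alpha.$$
Consequently $\|e\|\ge1-O(\sqrt{c_0})$, and
$$\|e-f\|\le\|R_2\|+\frac{2|s|}{\alpha^2}\|p\|\lesssim\frac\varepsilon{\sqrt\alpha}\le c_0.$$
For small $c_0$ we conclude that $\|u\|\ge1/2$.

Now keep $e,f,s$ and replace $\alpha$ by $\beta$. The first residual is unchanged, and the second changes by $2is(\beta^{-2}-\alpha^{-2})p$. After normalizing $u$, the quantities $\|R_1\|$, $\|R_2\|^2$, and $s^2$ are all at most
$$\gamma=C\Big(\alpha\varepsilon+\frac{\alpha^3\varepsilon^2}{\min\{\alpha,\beta\}^4}\Big),$$
where $C$ depends only on $d$.

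If $\beta\ge\alpha$, then $\gamma\le2C\varepsilon$, which is at most $1/64$ for small $c_0$. Lemma 2.4 gives (2.4).

If $\beta\le\alpha$ and $\gamma\le1/64$, Lemma 2.4 gives (2.5). If $\beta\le\alpha$ and $\gamma>1/64$, then $\gamma/\beta>1/64$, and (2.5) follows from $\Gamma\le2$. ∎

## 3. Parameter selection

In this section we give two ways of choosing $\alpha$ with a guaranteed loss. The first uses no data, and the second uses one smaller system.

### 3.1. A parameter that needs no training

**Theorem 3.1.** *Let $A$ be admissible, with any block size, and let $\|S\|\ge n^{-4/13}$. Then*
$$K(n^{-8/13},1)\lesssim n^{8/13}K^*.$$

*Proof.* Let $\alpha=n^{-8/13}$ and $\varepsilon=\Gamma(\alpha)$. By (2.1),
$$\varepsilon\gtrsim n^{-18/13}=\alpha^{9/4}. \tag{3.1}$$
By Lemma 2.2, it suffices to prove $\Gamma(\beta)\lesssim\varepsilon/\alpha$ for every $\beta>0$. If $\varepsilon>c_0\alpha$, this follows from $\Gamma\le2$. Otherwise there are three cases.

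(i) If $\beta\ge\alpha$, use (2.4).

(ii) If $\beta\le\min\{\alpha,\varepsilon/\alpha\}$, then $\beta\le\|S\|^2$. Lemma 2.3 and (3.1) give
$$\Gamma(\beta)\lesssim\beta+\frac1n\lesssim\frac\varepsilon\alpha.$$

(iii) If $\varepsilon/\alpha\le\beta\le\alpha$, then (2.5) and (3.1) give
$$\frac{\Gamma(\beta)}{\varepsilon/\alpha}\lesssim\frac{\alpha^3}\varepsilon+\frac{\alpha^5}{\varepsilon^2}+\frac{\alpha^9}{\varepsilon^4}\lesssim\alpha^{3/4}+\alpha^{1/2}+1.\qquad∎$$

*Remark.* The parameter of [2] is of order $1/n$. With $\omega=1$ it gives $K\asymp n$ whenever $\|S\|\ge1$, by (2.1) and Lemmas 2.2 and 2.3. This holds even if $K^*\le2$, so its worst loss is of order $n$. Theorem 3.1 improves the ratio to the optimum. The absolute count at $\alpha=n^{-8/13}$ can be of order $n^{18/13}$, as section 4 shows.

### 3.2. Training on a smaller grid

Fix the blocks of an admissible matrix on $\Lambda_n$, and use the same blocks on $\Lambda_m$. Subscripts on $\Gamma$ and $K$ indicate the grid, and $\|S\|$ is the norm on $\Lambda_n$.

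**Lemma 3.2.** *If $3\le m\le n$ and $\|S\|\ge1$, then*
$$|\Gamma_n(\alpha)-\Gamma_m(\alpha)|\lesssim\frac{\|S\|}{\alpha m}.$$

*Proof.* See Appendix A.2. ∎

**Theorem 3.3.** *There is $C$, depending only on $d$, with the following property. Let $A$ be admissible, $\|S\|\ge1$, and*
$$C\|S\|(K_n^*)^2\le m\le n.$$
*If $(\alpha,\omega)$ is optimal for the same blocks on $\Lambda_m$, then $K_n(\alpha,1)\lesssim K_n^*$.*

*Proof.* Put $\varepsilon=1/K_n^*$. On both grids, Lemma 2.3 and $\Gamma\le2$ give $\Gamma(\beta)\lesssim\beta+1/m$.

Suppose that $\Gamma(\beta)\ge c\varepsilon$ on one of the grids, for a constant $c>0$. If $C$ is large in terms of $c$ and $d$, then $\beta\gtrsim c\varepsilon$. The error in Lemma 3.2 is then $O(\varepsilon/(cC))$. So, for $C$ large, $\Gamma(\beta)\ge c\varepsilon/2$ on the other grid.

We use this twice. By Lemma 2.2 there is $\beta$ with $\Gamma_n(\beta)\ge\varepsilon/2$. Hence $\Gamma_m(\beta)\gtrsim\varepsilon$ and $K_m^*\lesssim1/\varepsilon$. For the optimal pair on $\Lambda_m$, Lemma 2.2 now gives $\Gamma_m(\alpha)\gtrsim\varepsilon$. Hence $\Gamma_n(\alpha)\gtrsim\varepsilon$, and $K_n(\alpha,1)\lesssim1/\varepsilon$. ∎

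*Remark.* If the stencil depends on $n$, the training system in Theorem 3.3 is not the $m$th member of the family. Its blocks are those of the large system.

## 4. Worst-case examples

In this section we show that Theorem 3.1 is sharp for two classes of predictors. We first give two types of systems that need incompatible parameters. We then construct families whose type is decided by a computation.

### 4.1. Two types of systems

Let $g_1(j)=(j+1)(n-j)/2$ for $0\le j<n$. The one-dimensional Laplacian maps $g_1$ to the vector of ones, and
$$\|g_1\|^2=\frac{(n+1)^5-(n+1)}{120}\ge\frac{n^5}{120}.$$
Put $g_+=g_1^{\otimes d}$ and $g_-(j)=(-1)^{j_1+\dots+j_d}g_+(j)$. Multiplication by this sign conjugates $\Delta_n$ into $4d-\Delta_n$.

For $r\ge2$, let $v$ be $g_+/\|g_+\|$ placed in the first block component, and let $w$ be $g_-/\|g_-\|$ placed in the second. These vectors are orthonormal, and
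$$\|Hv\|+\|(H-4d)w\|\lesssim n^{-2}. \tag{4.1}$$

Set $Y=[\,v\ \ w\,]$ and
$$Q(\tau)=\begin{pmatrix}-\tau^{17}&\tau^{13}\\ \tau^{13}&\tau^3\end{pmatrix}.$$
An admissible matrix with invertible $S$ and $\|S\|\ge1$ has

- *type I* if $\|S^{-1}\|\le n^{-2}$;
- *type II* if $\|S^{-1}+iYQ(\tau)^{-1}Y^T\|\le n^{-2}$ for some $\tau\in[\tfrac12n^{-1/13},2n^{-1/13}]$.

**Lemma 4.1.** *There is $n_0(d)$ such that the bounds in Table 1 hold for all $n\ge n_0$ and all $\omega\in[0,2)$.*

**Table 1.** Iteration counts for the two types.

| Type | Optimal count | Slow parameters | Count at these parameters |
|---|---|---|---|
| I | $K^*\le2$ | $\alpha\le2n^{-8/13}$ | $K(\alpha,\omega)\gtrsim n^{8/13}$ |
| II | $K^*\lesssim n^{10/13}$ | $\alpha\ge n^{-8/13}$ | $K(\alpha,\omega)\gtrsim n^{18/13}$ |

*Proof.* (i) *Type I.* We have
$$\|C_\alpha(S)+I\|=2\alpha\|(\alpha+S)^{-1}\|\le2\alpha n^{-2}.$$
For $(\alpha,\omega)=(4d,1)$ it follows that
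$$\|T\|\le\|H(4d+H)^{-1}\|+4dn^{-2}\le\tfrac12+4dn^{-2}.$$
So $K^*\le2$ for large $n$. The lower bound follows from Lemmas 2.2 and 2.3.

(ii) *Type II is slow for $\alpha\ge n^{-8/13}$.* Note that $\tau^{13}\asymp1/n$. Take
$$e=iS^{-1}(-\tau^{17}v+\tau^{13}w),\qquad f=v-\frac{i\tau^{13}}{4d}w,\qquad s=\frac{\tau^{17}}2.$$
The vector in parentheses is $Y$ times the first column of $Q(\tau)$. Hence $e=v+O(n^{-3})$. By (4.1),
$$Hf+Se=-i\tau^{17}v+O(n^{-2}),\qquad u=v+O(n^{-1}),\qquad p=O(n^{-1}).$$
Also $s/\alpha^2\lesssim n^{-1/13}$. Thus $\|R_1\|$, $\|R_2\|^2$, and $s^2$ are all $O(n^{-2})$. After normalizing $u$, Lemma 2.4 gives
$$\Gamma(\alpha)\lesssim\frac1{\alpha n^2}+\frac{\tau^{34}}{\alpha^2}\lesssim n^{-18/13}.$$
Lemma 2.2 gives the stated count.

(iii) *Type II is fast at a resonant parameter.* The eigenvalues of $Q=Q(\tau)$ are $-a<0<a'$, where
$$aa'=\tau^{20}+\tau^{26},\qquad a+a'=\sqrt{(\tau^3+\tau^{17})^2+4\tau^{26}}.$$
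Choose $\beta=\sqrt{aa'}\asymp n^{-10/13}$. Then $C_\beta(ia')=-C_\beta(-ia)$. Writing $\vartheta=C_\beta(-ia)$, which has modulus one, we get
$$C_\beta(iQ)=\vartheta\,\frac{(\operatorname{tr}Q)I-2Q}{a+a'}=\vartheta\begin{pmatrix}c&-\sigma\\-\sigma&-c\end{pmatrix}.$$
Here
$$\sigma=\frac{2\tau^{13}}{a+a'}=2\beta(1+o(1)),\qquad c=\sqrt{1-\sigma^2}=1-O(\beta^2).$$

Let $P=I-YY^T$. Since $C_\beta(S)=-C_1(\beta S^{-1})$, formula (1.2) gives
$$C_\beta(S)=YC_\beta(iQ)Y^T-P+O(\beta n^{-2}).$$
By (4.1), $H$ is within $O(n^{-2})$ of $H_0=4d\,ww^T+PHP$. By (1.2) again,
$$\|C_\beta(H)-C_\beta(H_0)\|\lesssim\frac1{\beta n^2}\asymp n^{-16/13}=o(\beta).$$

Put $\varrho=(4d-\beta)/(4d+\beta)$. With respect to $\operatorname{span}\{v,w\}$ and its orthogonal complement,
$$U_\beta=(\vartheta G)\oplus U'+o(\beta),\qquad G=\begin{pmatrix}c&-\sigma\\ \varrho\sigma&\varrho c\end{pmatrix},$$
where $U'$ is Hermitian with spectrum in $[-1,\varrho]$. For $|z|=1$,
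$$\sigma_{\min}(U'-z)+|1-z|^2\ge\operatorname{Re}z-\varrho+|1-z|^2\ge1-\varrho\gtrsim\beta.$$

For the other block, as $n\to\infty$,
$$\frac{G-I}\beta\longrightarrow\begin{pmatrix}0&-2\\2&-1/(2d)\end{pmatrix}.$$
The limit has two distinct eigenvalues, both with real part $-1/(4d)$. For large $n$, therefore, $G$ has an eigenvector matrix of bounded condition number, and its eigenvalues have modulus at most $1-\beta/(8d)$. It follows that $\sigma_{\min}(\vartheta G-z)\gtrsim\beta$ for $|z|=1$.

Thus $\Gamma(\beta)\gtrsim\beta$, and Lemma 2.2 gives $K(\beta,1)\lesssim n^{10/13}$. ∎

*Remark.* At $\alpha=\beta$, the smooth mode $v$ and the oscillatory mode $w$ rotate with the same phase $\vartheta$. Their weak coupling then lets $v$ share the damping of $w$. With $\alpha=n^{-8/13}$, $\varepsilon\asymp n^{-18/13}$, and $\beta\asymp n^{-10/13}$, this example attains the last term of (2.5).

### 4.2. Families whose type is decided by a computation

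**Definition 4.2.** A *walker* is a deterministic finite automaton with a position in $\Lambda_n$, initially the origin. At each step it sees which coordinates equal $0$ and which equal $n-1$. It then changes state and either stays or moves to a neighboring point. It *accepts* $n$ if it reaches its accepting state without leaving $\Lambda_n$.

The coordinates serve as counters. With one counter as scratch space, a walker can multiply another by a fixed integer, or divide it and read the remainder.

**Theorem 4.3.** *Let $d\ge2$. From a walker one can compute an admissible family with $\|S_n\|\ge1$ for all $n$ and with the following property. For $n\ge n_0(d)$, the matrix $A_n$ has type II if the walker accepts $n$, and type I otherwise.*

*Proof.* See Appendix A.3. ∎

*Remark.* In this construction, $S_n$ is $i$ times a real symmetric matrix. Replacing $i$ by $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ gives a real admissible matrix that is unitarily similar to $A_n\oplus\overline{A_n}$. It has the same iteration counts, so the results below also hold for real systems.

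### 4.3. Trained formulas

**Definition 4.4.** A *rule* is a program that computes a positive rational $\hat\alpha_n$ for each $n\ge2$. It is *regular* if $n^{8/13}\hat\alpha_n$ has a limit in $[0,\infty]$.

A *trainer* is an algorithm that returns a regular rule whenever it is given the description of an admissible family with $\|S_n\|\ge1$ for all $n$.

No bound is placed on the trainer's running time or on the size of its training systems.

A positive formula built from arithmetic, roots, exponentials, and logarithms is regular when evaluated with relative error tending to zero. This follows from Hardy's theorem that such functions are eventually monotone [10]. Absolute values and maxima may also be used, since each eventually selects one branch. In particular, a positive GPR mean with the exponential kernel of [13] is regular, also after finitely many rounds of retraining. Some restriction on rules is needed, because an arbitrary program could search for the optimum on $A_n$ itself.

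**Theorem 4.5.** *Let $d\ge2$. For every trainer there is an admissible family with $\|S_n\|\ge1$ for which the returned rule satisfies*
$$\min_{\omega\in[0,2)}K(\hat\alpha_n,\omega)\gtrsim n^{8/13}K^*\qquad\text{for all sufficiently large }n.$$
*The family has the same type for all sufficiently large $n$.*

*Proof.* We use two classical facts.

- Any register machine can be effectively simulated, instruction by instruction, by a machine with two counters [16].
- For every total computable function $F$ there is a program with index $j$ whose output is $F(j)$. This is Kleene's recursion theorem [18].

For an index $j$, consider the following procedure. It keeps one bit in its finite control, initially $0$. It runs program $j$, passes the output to the trainer, and obtains a rule. Then, for $m=2,3,\dots$, it examines $q_m=m^{8/13}\hat\alpha_m$. It sets the bit to $0$ if $q_m<1$, sets it to $1$ if $q_m>2$, and otherwise leaves it unchanged. These comparisons are decidable because $q_m^{13}$ is rational.

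Let a walker simulate this procedure with two counters until one of them is about to exceed $n-1$. At that moment it accepts if the bit is $1$, and otherwise stops without accepting. Let $F(j)$ be the description of the family that Theorem 4.3 assigns to this walker. The function $F$ is total and computable, so we can choose $j$ whose output is $F(j)$.

For this $j$, the procedure examines exactly the rule that the trainer returns on the family $F(j)$. Its counters are unbounded, so the simulation stops for each $n$. The number of simulated steps tends to infinity with $n$. Since $q_m$ has a limit, the bit changes only finitely often.

If the final bit is $0$, then for all large $n$ the matrix has type I and $q_n\le2$. If it is $1$, then for all large $n$ the matrix has type II and $q_n\ge1$. In both cases Table 1 gives the assertion. ∎

### 4.4. Fast predictors in three dimensions

The next result does not assume regularity, and one family serves for all predictors.

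**Theorem 4.6.** *There is an admissible family in dimension $d=3$, with $\|S_n\|\ge1$, that has the following property. If a rule runs in time polynomial in $\log n$ and satisfies*
$$\min_{\omega\in[0,2)}K(\hat\alpha_n,\omega)=o(n^{8/13})\,K^*,$$
*then $\mathrm P=\mathrm{PSPACE}$.*

*Proof.* Fix a deterministic linear bounded automaton whose language is PSPACE-complete [7]. Represent its tape symbols, including the end markers, by nonzero digits in a base $B$. Encode an initial tape of length $\ell$ as the integer $n-1$, with the leftmost cell as the least significant digit. Then $B^{\ell-1}\le n-1<B^\ell$.

A walker loads $n-1$ into its first counter by moving to the wall. It keeps the scanned symbol in its finite control. The parts of the tape to the right and left of the head are kept as base-$B$ stacks in the first two counters, and the third counter is scratch space. Each stack has at most $\ell-1$ digits, so the simulation stays in $\Lambda_n$. The walker accepts $n$ exactly when the automaton accepts the tape.

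Take the family given by Theorem 4.3. For large $n$, the rule must avoid the slow parameters in Table 1. Hence $\hat\alpha_n<n^{-8/13}$ if the walker accepts, and $\hat\alpha_n>2n^{-8/13}$ otherwise. Comparing $n^8\hat\alpha_n^{13}$ with $1$ decides all but finitely many inputs in time polynomial in $\ell$. ∎

## 5. Conclusions

For nearest-neighbor block stencils with Laplacian Hermitian part and $\|S\|\ge1$, the best worst-case loss of a trained regular formula is of order $n^{8/13}$ in every dimension $d\ge2$. The choice $(\alpha,\omega)=(n^{-8/13},1)$ attains it without training. In three dimensions, no predictor running in time polynomial in $\log n$ has loss $o(n^{8/13})$ unless $\mathrm P=\mathrm{PSPACE}$. Any better guarantee for such predictors must use further structure, and Theorem 3.3 gives one sufficient condition.

The hard families are constructed examples with large blocks and polynomially growing skew-Hermitian parts. They do not contradict the experiments in [13]. Several cases remain open: the sharp loss for scalar stencils, the sharp loss for bounded $\|S\|$, and the effect of inexact inner solves. Theorem 3.1 also leaves out $\|S\|<n^{-4/13}$, a range that contains the three-dimensional convection-diffusion example of [13].

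## Appendix A. Proofs

### A.1. Proof of Lemma 2.3

The symbol
$$\hat S(\xi)=S_0+\sum_{l=1}^d\big(S_le^{-i\xi_l}+S_{-l}e^{i\xi_l}\big)$$
is skew-Hermitian. Its coefficients are fixed linear combinations of its values on $\{\pi/2,\pi,3\pi/2\}^d$. At one of these points $\xi$, it therefore has an eigenvalue $i\sigma$ with $|\sigma|\gtrsim\|S\|$. Let $a$ be a corresponding eigenvector, and put
$$\lambda=\sum_{l=1}^d(2-2\cos\xi_l)\ge2.$$

Let $y$ be the normalization of the grid function
$$j\mapsto a\,e^{i\xi\cdot j}\prod_{l=1}^d\sin\frac{\pi(j_l+1)}{n+1}.$$
Each sine factor vanishes at $j_l=-1$ and $j_l=n$, and has increments $O(1/n)$. Hence
$$\|(H-\lambda)y\|\lesssim\frac1n,\qquad\|(S-i\sigma)y\|\lesssim\frac{\|S\|}n.$$
Applying (1.2) with the scalars $X'=\lambda$ and $X'=i\sigma$ gives
$$\|U_\alpha y-C_\alpha(\lambda)C_\alpha(i\sigma)y\|\lesssim\frac1n.$$

Take $z=-C_\alpha(i\sigma)$. Since $|C_\alpha(\lambda)+1|\le\alpha$, we have $\|(U_\alpha-z)y\|\lesssim\alpha+1/n$. Finally, $|1-z|\le2\alpha/|\sigma|$. ∎

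### A.2. Proof of Lemma 3.2

We use the standard localization by a quadratic partition of unity [4].

Let $\ell=\lfloor(m-1)/2\rfloor$. In one dimension, put
$$\chi_k(j)=\cos\frac{\pi(j-k\ell)}{2\ell}\quad\text{for }|j-k\ell|\le\ell,$$
and $\chi_k(j)=0$ otherwise. In $d$ dimensions take tensor products. For neighboring points $j,j'$,
$$\sum_k\chi_k(j)^2=1,\qquad\sum_k|\chi_k(j)-\chi_k(j')|^2\le\Big(\frac\pi{2\ell}\Big)^2.$$

Each $\chi_k$ is supported in the interior of a cube $W_k$ with $2\ell+1\le m$ points per side. In each direction this cube overhangs at most one face of $\Lambda_n$. So, if it meets $\Lambda_n$, there is a translation $t_k$ with
$$t_k(W_k\cap\Lambda_n)=t_k(W_k)\cap\Lambda_m.$$
The map $Vy=(t_k(\chi_ky))_k$ is an isometry into a direct sum of copies of the space on $\Lambda_m$.

Let $X^{(n)}$ and $X^{(m)}$ be stencil matrices with the same blocks. By the choice of $t_k$,
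$$X^{(m)}t_k(\chi_ky)=t_k\big(X^{(n)}\chi_ky\big).$$
Summing the squared commutators with $\chi_k$ gives
$$\|(I\otimes X^{(m)})V-VX^{(n)}\|\lesssim\frac{\|X^{(n)}\|}m.$$
By the resolvent identity, the corresponding defect for $C_\alpha(X)$ is at most $2/\alpha$ times this one. Taking $X=H$ and $X=S$, we obtain
$$\|(I\otimes U^{(m)}_\alpha)V-VU^{(n)}_\alpha\|\lesssim\frac{\|S\|}{\alpha m}.$$

It follows that, for every $z$,
$$\sigma_{\min}(U_\alpha^{(m)}-z)\le\sigma_{\min}(U_\alpha^{(n)}-z)+O\Big(\frac{\|S\|}{\alpha m}\Big).$$
The argument needs only that both grids have at least $2\ell+1$ points per side. It therefore also applies with the two grids exchanged. ∎

### A.3. Proof of Theorem 4.3

**Step 1. Realizable matrices.** We use the standard realization calculus for noncommutative rational expressions [11, 15], keeping track of norms. Call a sequence of real block matrices $X_n$ *realizable* if
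$$X_n=(E^T\otimes I)M_n^{-1}(E'\otimes I),$$
where $E,E'$ are constant rational matrices and $M_n$ is a real family with $\|M_n^{-1}\|\le n^c$ for some $c$ and all $n\ge2$. We omit $\otimes I$ from now on.

A real family $X$ is realizable through $\left(\begin{smallmatrix}I&-X\\0&I\end{smallmatrix}\right)$. Transposes are realized through $M^T$. Sums and block matrices are realized through direct sums. Products and inverses are realized through
$$\begin{pmatrix}M_1&-E_1'E_2^T\\0&M_2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}M&E'\\E^T&0\end{pmatrix}.$$
The inverse of the first matrix has upper right block $M_1^{-1}E_1'E_2^TM_2^{-1}$. The inverse of the second has lower right block $-X^{-1}$, and it is polynomially bounded provided that $X^{-1}$ is. All these operations are effective, including the computation of an exponent $c$ from the given bounds.

The matrices $I-Z_lZ_l^T$ and $I-Z_l^TZ_l$ project onto the faces $j_l=0$ and $j_l=n-1$. Hence these projections are realizable, and so is the projection $P_0$ onto the origin.

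Call a scalar sequence $c_n$ realizable if $c_nP_0$ is. Such sequences are closed under sums and products. They are also closed under polynomially bounded reciprocals, because
$$c_n^{-1}P_0=(c_nP_0+I-P_0)^{-1}P_0.$$

**Step 2. The walker produces $\tau$.** Extend the walker as follows. On acceptance, it returns to the origin and sets its first counter to $1$. It then multiplies this counter repeatedly by $2^{13}$, making one marked step after each completed multiplication. When a multiplication would leave the grid, it returns to the origin and enters a new terminal state. The number $k$ of marked steps satisfies
$$2^{13k}<n\le2^{13(k+1)}.$$

Let $W$ be the transition matrix on the $\nu$ configurations, where $\nu$ is $n^d$ times the number of states. Give marked steps weight $1/2$ and all other steps weight $1$. A configuration without a successor in the grid has a zero column. Each block of $W$ is a polynomial in the shifts and face projections, so $W$ is realizable.

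Put $\eta=1-1/(2\nu)$. The column sums of $W$ are at most one, so $\|(I-\eta W)^{-1}\|\le2\nu^{3/2}$. Thus $(I-\eta W)^{-1}$ is realizable. Let $\tau_n$ be its entry from the initial configuration to the terminal state at the origin. Multiplying the relevant block by $P_0$ on both sides shows that $\tau_n$ is realizable.

By the Neumann series, $\tau_n=0$ if the original walker does not accept $n$. Otherwise $\tau_n=\eta^N2^{-k}$, where $N$ is the length of the run. No configuration repeats, so $N<\nu$ and $\eta^N\ge1/2$. Therefore, in the accepting case,
$$\tfrac12n^{-1/13}\le\tau_n\le2n^{-1/13}.$$

**Step 3. The matrix of rank at most two.** The matrices
$$G_\pm=\prod_{l=1}^d(2I\mp Z_l\mp Z_l^T)^{-1}(I\mp Z_l)^{-1}$$
are realizable, and they map the unit vector at the origin to $g_\pm$. Also, $\|g_+\|^2=\|g_-\|^2$ is a polynomial in $n$. For a realizable scalar $c_n$ and any signs $\epsilon,\epsilon'$, the matrix
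$$c_n\frac{g_\epsilon g_{\epsilon'}^T}{\|g_+\|^2}=\frac{G_\epsilon(c_nP_0)G_{\epsilon'}^T}{\|g_+\|^2}$$
is therefore realizable. Hence so is the real symmetric $2\times2$ block matrix
$$X_n=-\frac{Y\operatorname{adj}Q(\tau_n)\,Y^T}{\tau_n^{20}+\tau_n^{26}+n^{-8}}.$$

If the walker does not accept $n$, then $X_n=0$. If it accepts, then $\det Q(\tau)=-\tau^{20}-\tau^{26}$ gives
$$\|X_n-YQ(\tau_n)^{-1}Y^T\|\lesssim\tau_n^{-37}n^{-8}\lesssim n^{-5}. \tag{A.1}$$

**Step 4. The stencil.** Write $X_n=E^TM_n^{-1}E'$, and put
$$\tilde M_n=\begin{pmatrix}0&M_n^T\\M_n&0\end{pmatrix},\qquad\tilde E=\begin{pmatrix}E\\E'/2\end{pmatrix}.$$
Then $\tilde M_n$ is a real symmetric family with $\|\tilde M_n^{-1}\|\le n^c$. Since $X_n$ is symmetric, $\tilde E^T\tilde M_n^{-1}\tilde E=X_n$.

Append zero columns to $\tilde E$ to obtain a square matrix $F$, and set $F_n=F+n^{-q}I$. Choose the integer $q$ so large that $2^{-q}$ is smaller than the modulus of every nonzero eigenvalue of $F$, and
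$$(2\|F\|+1)n^{c-q}\le n^{-3}\qquad\text{for all }n\ge2.$$
Such a $q$ can be computed, and $F_n$ is then invertible for all $n\ge2$. Define
$$S_n=iF_n^{-1}\tilde M_nF_n^{-T}.$$

The factors $F_n^{-1}$ act only on the block index, so $S_n$ is a skew-Hermitian family. Its inverse is $-iF_n^T\tilde M_n^{-1}F_n$, and hence
$$\|S_n^{-1}+i(X_n\oplus0)\|\le n^{-3}. \tag{A.2}$$
Since $X_n$ has rank at most two, $S_n^{-1}$ has a singular value at most $n^{-3}$. Thus $\|S_n\|\ge1$ for all $n$. By (A.1) and (A.2), the matrix $A_n=I\otimes\Delta_n+S_n$ has the required type for $n\ge n_0(d)$. ∎
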